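# Shrinking Empirically Dominant Portfolios: Exact Dominance above a Floor and its Minimax Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A norm penalty pulls a portfolio towards the benchmark during its optimization under empirical second order Stochastic Dominance restrictions. This note asks what happens if the pull is applied afterwards. The sample is iid, dominance is required only at thresholds above a fixed floor, and returns obey a shape restriction that covers log-concave densities and Student densities with at least two degrees of freedom. Mixing any empirically dominant portfolio with the benchmark, so as to give up a small prescribed amount of sample mean return, then makes it exactly dominant in the population with high probability. No Slater condition is needed. For $T$ sub-Gaussian observations on $d$ assets, an $\ell_1$ constraint of radius $c\le 2$ and a bounded range of thresholds, the shrunk optimum loses expected return of order at most $\min\{c,(c^2\log d/T)^{1/4},(d/T)^{1/2}\}$. For $d$ above an absolute constant, this rate is minimax optimal when $d\le c\sqrt T$ or $d\ge c^2T$.

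JEL Codes: C44, C58, G11.
MSC2020: 62C20, 90C15, 52A10.

Keywords: Portfolio optimization, Stochastic dominance, False dominance, Shrinkage, Slater condition, Convex measures, Minimax rate.

## 1 Introduction

In portfolio optimization with stochastic dominance (SD) restrictions, a criterion is maximized over the portfolios that risk averters unanimously prefer to a benchmark [2]. In practice the restrictions are imposed on a sample, and the selected portfolio may fail them in the population. This error is called False Dominance (FD). Arvanitis [1] studies its control through an $\ell_p$ penalty on the distance from the benchmark. He bounds the probability of FD for portfolios that satisfy a Wasserstein-robust version of the sample restrictions, provided that the penalty term is at least of order $T^{-1/d}$.

If a sample restriction binds at the penalized solution, however, it typically fails in the population about half of the time (Section 2.1). This raises the question of the present note: *does the pull towards the benchmark remove FD if it is applied after the optimization?* One would expect not. An infeasible point is normally repaired by moving it towards a strictly feasible one [3], and the benchmark satisfies every restriction with equality.

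The answer is nevertheless positive for iid samples, thresholds above a floor, and return densities comparable to those of convex measures, such as log-concave and Student laws. The segment from the benchmark to a dominant portfolio then has a quantified slack in its interior (Proposition 1). As a result, soft thresholding turns all empirically dominant portfolios into truly dominant ones, with high probability and at a small cost (Proposition 2). For sub-Gaussian returns and a bounded range of thresholds, the cost is minimax optimal in both low and high dimension (Proposition 3). Neither the floor nor the shape restriction can simply be dropped (Section 3.4).

The closest earlier results either tolerate violations of the restrictions, as in the sample size bounds of [4], or assume a constraint qualification. The latter is the case for the stability theory of [5], the Wasserstein-robust approximations of [6], and the exact feasibility guarantees of [7]. Their constants depend on a Slater margin, which is zero for an efficient benchmark and small for a nearly efficient one. The bounds below involve no such margin. Asymptotic calibration of sample constraints is studied in [8].

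Several ideas are borrowed. Strong convexity of expected piecewise linear losses under densities bounded from below appears in [9]. Gaining from curvature by moving along a segment is familiar from aggregation [10], and localized complexities come from learning theory [11]. The main geometric tool is Ball's convex body [12], in the form given for convex measures by Bobkov [13].

Section 2 sets out the framework and the shrinkage rule. Section 3 contains the results, their proofs and a discussion.

## 2 Dominance and portfolio optimization framework

The return vectors $X_1,\dots,X_T$ are iid copies of an integrable $X\in\mathbb R^d$ with law $\mathbb P$, and $\mathbb P_T$ is their empirical law. The portfolio set $\Lambda\subset\{\lambda:\mathbf 1'\lambda=1\}$ is convex and compact, and contains the benchmark $\tau$. A portfolio is described by its active weights $h=\lambda-\tau\in H:=\Lambda-\tau$. The benchmark return is $R=\tau'X$, and the tracking error is $\|h\|_{\mathbb P}:=\mathbb E|h'X|$. Put
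$$D_z(h):=\mathbb E\big[(z-R)_+-(z-R-h'X)_+\big],\qquad D_\infty(h):=\mathbb E\,h'X .$$
Each $D_z$ is concave and vanishes at $0$. A subscript $T$ indicates that $\mathbb P$ is replaced by $\mathbb P_T$.

Fix a floor $z_0\in\mathbb R$ and a set of thresholds $\mathcal Z\subset[z_0,\infty]$. The population dominance set is
$$H^{\succeq}:=\{h\in H: D_z(h)\ge0\ \text{ for all } z\in\mathcal Z\},$$
and $H_T^{\succeq}$ is its empirical analogue. FD is the selection of a point outside $H^{\succeq}$. For $\mathcal Z=[z_0,\infty]$, dominance means preference by every increasing concave utility that is affine below $z_0$. A finite $\mathcal Z$ gives the discretized Problem (2) of [1]. Restricted threshold ranges are customary, see [2] and [14].

**Assumption 1 (Shape).** There is $B\ge1$ such that, for every $h\in H\setminus\{0\}$, the pair $(R,h'X)$ has a density lying between $B^{-1}\phi^{-4}$ and $B\phi^{-4}$, for some convex $\phi:\mathbb R^2\to(0,\infty]$ that may depend on $h$.

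The Borell–Brascamp–Lieb theorem [15, 16] states that if $\Phi:\mathbb R^n\times\mathbb R^k\to(0,\infty]$ is convex and $\nu>k$, then
$$v\mapsto\Big(\int_{\mathbb R^k}\Phi(v,w)^{-\nu}dw\Big)^{-1/(\nu-k)}\quad\text{is convex.}\tag{1}$$
Hence Assumption 1 holds whenever the density of $X$ is within a factor $B$ of $\Phi^{-(d+2)}$ for a convex $\Phi$. All log-concave densities, and all multivariate Student densities with at least two degrees of freedom, qualify with $B=1$ in every dimension.

**Assumption 2 (Scale and floor).** $\mathbb E|R-z_0|\le1$, $\sup_H\|h\|_{\mathbb P}\le1$, and $\mathbb E(z_0-R)_+\ge\alpha>0$.

The first two conditions fix the unit of account. The third says that the benchmark has some shortfall below the floor.

### 2.1 Regularization and shrinkage

For an increasing, concave, 1-Lipschitz utility $u$, the regularized portfolio of [1] is
$$\hat h\in\arg\max_{H_T^{\succeq}}J_T,\qquad J(h):=\mathbb E[u(R+h'X)-u(R)]-\xi\|h\|_p .$$
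Here $p\in[1,\infty]$, and the multiplier $\xi\ge0$ may be zero or data dependent.

Suppose that $X$ is square integrable, that $\hat h\to h^*$ in probability, and that $D_{z,T}(\hat h)=0$ with probability tending to one for some fixed $z\in\mathcal Z$. The integrands of $D_z$ are Lipschitz in $h$ and form a Donsker class [17]. Thus $\sqrt T D_z(\hat h)=-\sqrt T(D_{z,T}-D_z)(h^*)+o_p(1)$. Unless the normal limit is degenerate, FD has asymptotic probability at least $1/2$, whatever the penalty or norm constraint.

The rule studied here is applied after the optimization. Given $\varepsilon>0$ and an index $g$, set
$$S_T(h):=\Big(1-\frac{\varepsilon}{g_T(h)}\Big)h\ \text{ if }g_T(h)>\varepsilon,\qquad S_T(h):=0\ \text{ otherwise.}$$
Two designs are considered. Each comes with a range factor $L$.

**Design M (Mean).** The utility $u$ is the identity, $g(h)=\mathbb E\,h'X$, and $\mathcal Z\subset[z_0,\infty]$ is arbitrary. The number $L\ge1$ is such that either no finite threshold exceeds $z_0+L$, or
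$$\sup_{\lambda\in\Lambda}\mathbb E(\lambda'X-z_0-L)_+\le\varepsilon/4.\tag{2}$$

**Design N (Norm).** The utility $u$ is general, $g(h)=\|h\|_{\mathbb P}$, and $\mathcal Z\subset[z_0,z_1]$, where $\mathbb E|R-z_1|\le1$ and $\mathbb E(R-z_1)_+\ge\alpha$. Here $L=1$.

Design M gives up $\varepsilon$ of sample mean return, and Design N gives up $\varepsilon$ of sample tracking error. For bounded returns, (2) holds with $L$ independent of $\varepsilon$. For log-concave returns and $\varepsilon\le1$, it holds with $L=O(\log(e/\varepsilon))$, because such laws have exponential tails and $\mathbb E|\lambda'X-z_0|\le2$.

## 3 Results

The population slack is established first. It is then compared with the sampling error, and the resulting cost is shown to be unavoidable.

Write $x_-=(-x)_+$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbb I_A]$. The area of a planar set $K$ is $|K|$. Unless stated otherwise, $\lesssim$ and $\gtrsim$ hide constants that depend only on $\alpha$ and $B$.

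### 3.1 Automatic slack

The geometric content is isolated in a planar inequality.

**Lemma 1.** *Let $(x,y)$ be integrable, with a density between $B^{-1}\phi^{-4}$ and $B\phi^{-4}$ for a convex $\phi$. Put $m=\mathbb E|x|$ and $s=\mathbb E|y|$. Suppose that $\mathbb Ex_-\ge\beta m$ and $s\le m/\beta$ for some $\beta>0$. Then, with constants depending only on $\beta$ and $B$,*
$$N:=\mathbb E(|y|-|x|)_++\big|\mathbb E[y;x\le0]\big|\ \gtrsim\ \frac sm\max\Big\{|\mathbb Ey|,\ \frac sm\,\mathbb Ex_+\Big\}.$$

*Proof.* The right side is at most $s/\beta$, so the claim holds whenever $N\gtrsim s$. It also holds if $\mathbb Ex_+=0$, since then $N\ge|\mathbb Ey|$. Assume that $\mathbb Ex_+>0$.

*Step 1: reduction to a convex set.* Let
$$F(v):=\int_0^\infty t^2\phi(tv)^{-4}dt=\int_0^\infty\big(w\phi(v/w)\big)^{-4}dw .$$
The perspective $w\phi(v/w)$ is jointly convex, so $F^{-1/3}$ is convex by (1). It is also positively homogeneous of degree one. Hence the closure $K$ of $\{F\ge1/3\}$ is convex and contains $0$. For measurable $f\ge0$ that is positively homogeneous of degree one, polar coordinates give $\int f\phi^{-4}=\int_Kf$. Therefore
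$$B^{-1}\int_Kf\le\mathbb Ef(x,y)\le B\int_Kf.\tag{3}$$
It follows that $K$ has positive area on both sides of the vertical axis. It is bounded, since $\int_K(|x|+|y|)<\infty$.

Let $P_+$ and $P_-$ be points of $K$ with the extreme abscissas $a_+>0$ and $-a_-<0$. Put
$$a=\min(a_+,a_-),\qquad\rho=\max\{|y|:(0,y)\in K\}>0,\qquad\eta=\rho/a .$$
The line through $P_+$ and $P_-$ is $y=y_0+bx$, with $|y_0|\le\rho$. Call the side of the axis on which the minimum $a$ is attained the short side, choosing either in case of a tie.

*Step 2: $K$ is close to this line.* Take $(x,y)\in K$ with $x\le0$. The segment from it to $P_+$ crosses the vertical axis inside $K$, at height $y_0+\frac{a_+}{a_++|x|}(y-y_0-bx)$. This height is at most $\rho$ in absolute value. The same argument applies to $x\ge0$ and $P_-$, so
$$|y-bx|\le3\rho\,(1+|x|/a)\quad\text{on }K.\tag{4}$$
Let $P$ be a point among $P_\pm$ farthest from the axis. The set $\frac34P+\frac14K\subset K$ has area $|K|/16$, and $|x|\ge a/2$ on it. Thus $a|K|\le32\int_K|x|$. By (3) and (4), $\mathbb E|y-bx|\lesssim\eta m$.

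Since $\mathbb E[y;x\le0]=-b\,\mathbb Ex_-+\mathbb E[y-bx;x\le0]$, we get $|b|m\lesssim N+\eta m$. It follows that $s\le|b|m+\mathbb E|y-bx|\lesssim N+\eta m$. If $\eta m\le N$, then $N\gtrsim s$ and the proof is complete. So assume that $N<\eta m$, in which case
$$|b|\lesssim\eta,\qquad\eta\gtrsim s/m.\tag{5}$$

*Step 3: a parallelogram inside $K$.* Let $Q\in\{P_+,P_-\}$ lie on the short side. Its ordinate is at most $\rho+|b|a$ in absolute value. Choose $\sigma=\pm1$ with $(0,\sigma\rho)\in K$, and put $\theta_0=\frac18\min\{1,\eta/(1+|b|)\}$. The points
$$\theta Q+(0,\sigma v),\qquad0\le\theta\le\theta_0,\quad\rho/2\le v\le3\rho/4,$$
are convex combinations of $Q$, $(0,\sigma\rho)$ and $0$. They cover an area $\theta_0a\rho/4$. At each of them,
$$|y|-|x|\ge\rho/2-\theta_0\rho-\theta_0(1+|b|)a\ge\rho/4 .$$
By (5) and $s/m\le1/\beta$, we have $\theta_0\gtrsim s/m$. Hence (3) gives
$$N\gtrsim\rho^2a\,s/m.\tag{6}$$

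*Step 4: the size of the short side.* Let $K_0$ be the part of $K$ on the short side. By (4), $|y-bx|\le6\rho$ on $K_0$. Thus $|K_0|\le12\rho a$, and $|y|\lesssim\rho$ on $K_0$ by (5). Using $\rho^2a=\eta\rho a^2$ and (5) again,
$$\rho^2a\gtrsim\frac sm\int_{K_0}|x|,\qquad\rho^2a\gtrsim\int_{K_0}|y|.$$
If the short side is $\{x\ge0\}$, these inequalities give $\rho^2a\gtrsim\frac sm\mathbb Ex_+$ and $|\mathbb Ey|\le N+\mathbb E[|y|;x>0]\lesssim N+\rho^2a$. If it is $\{x\le0\}$, they give $\rho^2a\gtrsim\frac sm\mathbb Ex_-\gtrsim s$, and $s$ bounds both terms of the maximum. In either case the claim follows from (6). ∎

**Proposition 1 (Automatic Slack).** *Under Assumptions 1 and 2, there is $\kappa=\kappa(\alpha,B)\in(0,1/2]$ with the following property. In either design, for all $z\in\mathcal Z$, $t\in[0,1]$ and $h\in H$ with $g(h)\ge\varepsilon/2$,*
$$D_z(th)\ge t\Big[(1-t)\frac\kappa L\,g(h)\|h\|_{\mathbb P}-2\big(D_z(h)\big)_-\Big].\tag{7}$$

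*Proof.* Write $D=D_z(h)$, $G=\mathbb E\,h'X$, $M=2D_z(h/2)-D\ge0$ and $N_z=M+|D|$. Concavity, applied on $[0,\frac12]$ and on $[\frac12,1]$, gives
$$D_z(th)\ge tD+t(1-t)M\ge t\big[(1-t)N_z-2D_-\big].$$
It therefore suffices to prove that $N_z\gtrsim g(h)\|h\|_{\mathbb P}/L$. As $g(h)\le\|h\|_{\mathbb P}\le1$, we may assume that $N_z<\alpha/3$. Then $D_z(h/2)\le N_z/2<\alpha/6$.

Let $z$ be finite, and put $x=R+h'X/2-z$, $y=h'X/2$ and $\ell=1+z-z_0$. Separating the cases $|y|\le|x|$ and $|y|>|x|$ shows that, pointwise,
$$(x-y)_-+(x+y)_--2x_-=(|y|-|x|)_+=\big|(x-y)_--(x+y)_--2y\,\mathbb I_{\{x\le0\}}\big| .$$
Hence $M=\mathbb E(|y|-|x|)_+$ and $|D-2\mathbb E[y;x\le0]|\le M$. The quantity $N$ of Lemma 1 is thus at most $\frac32N_z$.

The density condition of Assumption 1 is preserved by invertible affine maps, so it holds for $(x,y)$. Assumption 2 gives $\mathbb E|x|\le\frac32\ell$, $\mathbb E|y|\le\frac12$, and
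$$\mathbb E(z-R)_+\ge\max\{\alpha,\ell-2\}\ge\alpha\ell/3 .$$
Consequently $\mathbb Ex_-=\mathbb E(z-R)_+-D_z(h/2)\ge\alpha\ell/6$. Lemma 1 applies with $\beta=\alpha/9$ and yields
$$N_z\gtrsim\frac{\|h\|_{\mathbb P}}\ell\max\Big\{|G|,\ \frac{\|h\|_{\mathbb P}}\ell\,\mathbb Ex_+\Big\}.\tag{8}$$

In Design M, (8) settles all $z\le z_0+L$, because then $\ell\le2L$. For a larger finite threshold, (2) gives
$$D=G+\mathbb E(R-z)_+-\mathbb E(R+h'X-z)_+\ge G-\varepsilon/4\ge G/2 .$$
For $z=\infty$ we have $D=G$. In both cases $N_z\ge G\|h\|_{\mathbb P}/2$.

In Design N we have $z_1-z_0\le2$, so $\ell\le3$. Moreover,
$$\mathbb Ex_+=\mathbb E(R-z)_++G/2-D_z(h/2)\ge5\alpha/6-|G|/2 .$$
Thus $\max\{|G|,\mathbb Ex_+\}\ge\alpha/2$, and (8) gives $N_z\gtrsim\|h\|_{\mathbb P}^2$. ∎

In Design N, where $\varepsilon$ is arbitrary, any dominant $h$ therefore satisfies $D_z(h/2)\ge\kappa\|h\|_{\mathbb P}^2/4$ on $\mathcal Z$. A small Slater margin is possible only if every dominant portfolio is close to the benchmark, and then little is lost by holding the benchmark. This is why no constraint qualification is needed below.

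### 3.2 Non-asymptotic control of False Dominance

Let $\gamma_1,\dots,\gamma_T$ be iid standard normal and independent of the sample. For $q\ge1$ and $r>0$, put $H(r)=\{h\in H:\|h\|_{\mathbb P}\le r\}$ and
$$\omega_q(r):=\Big\|\sup_{h\in H(r)}\Big|\frac1T\sum_{t=1}^T\gamma_t\,h'X_t\Big|\Big\|_{L^q}.$$
This is the localized complexity of linear regression over $H$. The next lemma shows that the continuum of thresholds adds only a constant factor to it.

**Lemma 2.** *There is an absolute $C_0\ge1$ with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $h\in H$ and $z\in(-\infty,\infty]$, each of $|D_{z,T}(h)-D_z(h)|$, $|g_T(h)-g(h)|$ and $|J_T(h)-J(h)|$ is at most*
$$C_0\,\delta^{-1/q}\,\omega_q(r)\max\{1,\|h\|_{\mathbb P}/r\}.$$

*Proof.* All constants $C$ in this proof are absolute. Let $\mathcal F$ consist of the functions $(x,w)\mapsto w$, $(x,w)\mapsto|w|$ and
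$$f_{z,a}(x,w)=a^{-1}\big[(z-x)_+-(z-x-aw)_+\big],\qquad z\in\mathbb R,\ a\ge1 .$$
Each is 1-Lipschitz in $w$ and vanishes at $w=0$. Each subgraph is a Boolean combination of at most six half-spaces of $\mathbb R^3$, so $\mathcal F$ is a VC-subgraph class with envelope $|w|$.

Condition on the sample. For $v\in\mathbb R^T$, write $f[v]=(f(\tau'X_t,v_t))_{t\le T}$. By Theorem 2.6.7 of [17], the set $\{f[v]:f\in\mathcal F\}$ has a $\zeta\|v\|_2$-net with at most $(C/\zeta)^C$ points, for every $\zeta\in(0,1)$. Put
$$V=\{(h'X_t)_{t\le T}:h\in H(r)\},\qquad U=\{f[v]:f\in\mathcal F,\ v\in V\},\qquad\Delta=\sup_V\|v\|_2 .$$
Recall that $\gamma_2(V)$ is the infimum of $\sup_{v\in V}\sum_{n\ge0}2^{n/2}\operatorname{dist}(v,V_n)$ over subsets $V_n\subset V$ with $\#V_0=1$ and $\#V_n\le2^{2^n}$.

Given such subsets, set $U_0=\{0\}$. Let $U_{n+1}$ be the union over $v\in V_n$ of nets of $\{f[v]:f\in\mathcal F\}$, each with at most $2^{2^n}$ points and radius $C2^{-2^n/C}\Delta$. Then $\#U_{n+1}\le2^{2^{n+1}}$. By the Lipschitz property,
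$$\operatorname{dist}(f[v],U_{n+1})\le\operatorname{dist}(v,V_n)+C2^{-2^n/C}\Delta .$$
Hence $\gamma_2(U)\le C(\gamma_2(V)+\Delta)$.

Let $\sigma$ be a vector of independent random signs. The generic chaining tail bound and the majorizing measure theorem (Theorems 8.5.5 and 8.6.1 of [18]) give, respectively,
$$\big\|\sup_{v\in U}|\sigma'v|\big\|_{L^q}\le C\big(\gamma_2(U)+\sqrt q\,\Delta\big),\qquad\gamma_2(V)\le C\,\mathbb E\sup_{v\in V}\sum_t\gamma_tv_t .$$
Also $\sqrt q\,\Delta\le C\|\sup_V|\sum_t\gamma_tv_t|\|_{L^q}$, by the growth of normal moments. Integrating over the sample and symmetrizing, we obtain
$$\Big\|\sup_{f\in\mathcal F,\,h\in H(r)}\big|(\mathbb E_{\mathbb P_T}-\mathbb E)f(R,h'X)\big|\Big\|_{L^q}\le C_0\,\omega_q(r).$$
By Markov's inequality, this supremum is at most $C_0\delta^{-1/q}\omega_q(r)$ with probability at least $1-\delta$.

For $h\in H$, take $a=\max\{1,\|h\|_{\mathbb P}/r\}$. Then $h/a\in H(r)$ and $D_z(h)=a\,\mathbb Ef_{z,a}(R,h'X/a)$, which gives the bound for finite $z$. Homogeneity gives it for $D_\infty$ and $g$. Finally, $u'(x)=\mu([x,\infty])$ almost everywhere, for a measure $\mu$ on $(-\infty,\infty]$ of mass at most one. Thus $J_T-J=\int(D_{z,T}-D_z)\,\mu(dz)$ obeys the same bound. ∎

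**Proposition 2 (Exact Dominance and Opportunity Loss).** *Let Assumptions 1 and 2 hold, in either design. Let $\delta\in(0,1)$, $q\ge1$ and $r\in(0,1]$ satisfy*
$$\omega_q(r)\le\delta^{1/q}r^2,\tag{9}$$
*and let $\varepsilon\ge8C_0Lr/\kappa$. With probability at least $1-\delta$, all of the following hold.*

1. *For every $h\in H_T^{\succeq}$ we have $S_T(h)\in H^{\succeq}$. More precisely,*
$$D_z(S_T(h))\ge\frac{\kappa\varepsilon}{4L}\|S_T(h)\|_{\mathbb P}\quad\text{for all }z\in\mathcal Z.$$
2. *The Hausdorff distance in tracking error between $H_T^{\succeq}$ and $H^{\succeq}$ is at most $2\varepsilon$.*
3. *For every $p$ and $\xi$, $\ J(S_T(\hat h))\ge\max_{H^{\succeq}}J-4\varepsilon$.*

*Proof.* Work on the event of Lemma 2. Every deviation there is at most $C_0r\le\varepsilon/16$. If $\|h\|_{\mathbb P}\ge r$, it is also at most $\frac{\kappa\varepsilon}{8L}\|h\|_{\mathbb P}$.

Let $h\in H_T^{\succeq}$. If $g_T(h)\le\varepsilon$, then $S_T(h)=0$ and the first claim is trivial. Otherwise put $t=1-\varepsilon/g_T(h)$. Then $g_T(h)/2\le g(h)\le2g_T(h)$, and so
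$$\|h\|_{\mathbb P}\ge g(h)\ge\varepsilon/2\ge r,\qquad\varepsilon/2\le(1-t)g(h)\le2\varepsilon .$$
Empirical dominance gives $(D_z(h))_-\le\frac{\kappa\varepsilon}{8L}\|h\|_{\mathbb P}$. Substituting in (7) proves the first claim.

Conversely, let $h\in H^{\succeq}$. If $g(h)<2\varepsilon$, put $h^\circ=0$. Otherwise put $h^\circ=(1-\varepsilon/g(h))h$. In the latter case $\|h^\circ\|_{\mathbb P}\ge\varepsilon\ge r$, and (7) gives $D_z(h^\circ)\ge\frac{\kappa\varepsilon}L\|h^\circ\|_{\mathbb P}$, which exceeds the deviation at $h^\circ$. In both cases $h^\circ\in H_T^{\succeq}$.

In Design N, the maps $h\mapsto S_T(h)$ and $h\mapsto h^\circ$ move their arguments by at most $2\varepsilon$ in tracking error, which proves the second claim. This step uses $g=\|\cdot\|_{\mathbb P}$, so **the second claim is asserted for Design N only**. The first and third hold in both designs.

In both designs $J$ is concave, $J(0)=0$ and $J\le g$. Hence $J(th)\ge J(h)-(1-t)g(h)$ for $t\in[0,1]$, and likewise for $J_T$ and $g_T$. It follows that $J(h^\circ)\ge J(h)-2\varepsilon$ and $J_T(S_T(\hat h))\ge J_T(\hat h)-\varepsilon$. For a population maximizer $h$,
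$$J(S_T(\hat h))\ge J_T(\hat h)-\tfrac{17}{16}\varepsilon\ge J_T(h^\circ)-\tfrac{17}{16}\varepsilon\ge J(h)-4\varepsilon.\qquad∎$$

**Corollary 1 (Rates).**

(a) *If $\mathbb E(h'X)^2\le B^2\|h\|_{\mathbb P}^2$ on $H$, then (9) holds with $q=2$ and $r=B\sqrt{d/(\delta T)}$.*

(b) *Suppose that $h'X$ has sub-Gaussian norm at most $B\|h\|_{\mathbb P}$ for all $h\in\mathbb R^d$, that every coordinate of $X$ has first absolute moment at most one, and that $\|h\|_1\le c\le2$ on $H$. Let $q=\log(e/\delta)$ and*
$$\mathcal R_q:=\min\Big\{c,\ \Big(\frac{c^2(\log d+q)}T\Big)^{1/4},\ \Big(\frac{d+q}T\Big)^{1/2}\Big\}.$$
*If $\mathcal R_q<c$, then (9) holds with $r=C(B)\mathcal R_q$.*

*Proof.* For (a), expand $h'X$ in an $L^2$-orthonormal basis of the span of $\{h'X:h\in H\}$. The Cauchy–Schwarz inequality gives $\omega_2(r)\le Br\sqrt{d/T}$.

For (b), the variables $\gamma_th'X_t$ are centered, with sub-exponential norm $\lesssim\|h\|_{\mathbb P}$. By Bernstein's inequality [18], the maximum of $n$ absolute averages of this kind, each with $\|h\|_{\mathbb P}\le1$, has $L^q$ norm $\lesssim\sqrt{(q+\log n)/T}$, provided that $q+\log n\lesssim T$. If the second term attains $\mathcal R_q$, apply this to the $d$ coordinates to get $\omega_q(r)\lesssim c\sqrt{(q+\log d)/T}$. If the third does, apply it to a $\frac12$-net of the $\|\cdot\|_{\mathbb P}$ unit ball with at most $5^d$ points, to get $\omega_q(r)\lesssim r\sqrt{(q+d)/T}$. In both cases the proviso follows from $\mathcal R_q<c\le2$. Since $\delta^{1/q}\ge1/e$, (9) follows. ∎

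Under (b), the probability of FD is therefore at most $\delta$ at an opportunity loss of order $L\mathcal R_q$. If $\mathcal R_q=c$ or $r>1$, holding the benchmark already achieves this, as its loss is at most $\min\{c,1\}$. Part (a) needs no exponential moments, and covers Student returns with more than two degrees of freedom.

The first claim of Proposition 2 provides a slack proportional to the distance from the benchmark, which is the form of protection sought in [1]. Here the slack holds in the population, and for fixed $d$ and $L$ the required shrinkage is of order $T^{-1/2}$ rather than $T^{-1/d}$. The claim applies to every empirically dominant portfolio, so existing solvers need no modification.

### 3.3 Minimax cost of exact dominance

Let $\mathcal R_0$ denote the expression $\mathcal R_q$ with $q=0$.

**Proposition 3 (Lower Bound).** *Let $\tau$ be the first asset, and let*
$$\Lambda=\{\lambda\ge0:\mathbf 1'\lambda=1,\ \|\lambda-\tau\|_1\le c\},\qquad0<c\le2,\qquad0\in\mathcal Z\subset[0,\infty].$$
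*There are absolute constants $d_0$ and $C_1$ with the following property. Suppose that $d\ge d_0$, and that $d\le c\sqrt T$ or $d\ge c^2T$. For every rule that selects a portfolio in $\Lambda$ from the sample, there is a Gaussian law under which, with probability at least $3/4$, the selection either is falsely dominant or has expected return at least $\mathcal R_0/C_1$ below that of the best dominant portfolio.*

*This law satisfies Assumptions 1 and 2 with $z_0=0$, and the distributional conditions of Corollary 1(b), with absolute constants. For the remaining $d\ge d_0$, the statement holds with $\mathcal R_0/(\log d)^{1/4}$ in place of $\mathcal R_0$.*

*Proof.* Let $e_1,e_2,Y_1,\dots,Y_{d-2}$ be independent standard normal. Put $\varphi_0=(2\pi)^{-1/2}$. For $\theta\in\mathbb R^{d-2}$ with $\|\theta\|_2=\rho\le1/2$, let $\mathbb P_\theta$ be the law of the $d$ returns
$$R=\sqrt{1-\rho^2}\,e_1-\theta'Y,\qquad2\varphi_0+2R+e_2,\qquad R+Y_j\quad(j\le d-2).$$
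After division of all returns by 6, the stated assumptions hold. This rescaling changes losses by a constant factor. It does not affect the argument, which uses only $0\in\mathcal Z\subset[0,\infty]$, so it is ignored below.

*The dominance restriction.* A portfolio with weight $a\in[0,1]$ on the second asset and weights $w$ on the last $d-2$ assets has a normal return with
$$\mu=2\varphi_0a,\qquad\sigma^2=(1+a)^2+a^2+\|w\|_2^2-2(1+a)w'\theta .$$
The function $x\mapsto\mathbb E(e_1-x)_+$ has value $\varphi_0$ and slope $-\frac12$ at zero, and its second derivative lies in $[0,\varphi_0]$. Therefore
$$1+a-\sigma-\frac{\mu^2}{2\sigma}\le\frac{D_0}{\varphi_0}\le1+a-\sigma.\tag{10}$$

Take first $a=\rho/2$ and $w=\theta$. Then $1\le\sigma^2\le(1+a)^2-\frac34\rho^2$ and $\mu^2\le\rho^2/4$. Thus $(\sigma+\mu^2/(2\sigma))^2\le\sigma^2+2\mu^2\le(1+a)^2$, and $D_0\ge0$ by (10). For $z\ge0$, the derivative of $D_z$ in $z$ is $\Pr(e_1\le z)-\Pr(e_1\le(z-\mu)/\sigma)\ge0$. This portfolio is therefore dominant, and its mean is $\varphi_0\rho$.

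Call a selection *successful* if it is dominant and has $a\ge\rho/4$. By (10), success implies
$$4w'\theta\ge a^2+\|w\|_2^2\ge\rho^2/16+\|w\|_2^2,$$
and hence
$$w\ne0,\qquad w'\theta\ge\rho\|w\|_2/8.\tag{11}$$

*The family of markets.* Let $k\ge1$ be an integer with $b:=\lfloor(d-2)/k\rfloor\ge b_0$, where $b_0\ge2^{256}$ is a large absolute integer. A word in $\{1,\dots,b\}^k$ agrees in more than $k/128$ places with at most $2^kb^{k-k/128}$ words. Greedy selection thus gives at least $b^{k/256}$ words, any two of which agree in at most $k/128$ places.

Form $k$ disjoint blocks of $b$ coordinates. Map each word to the vector that equals $\rho/\sqrt k$ at the indicated coordinate of each block and is zero elsewhere. Call the resulting set $\Theta$. Distinct elements of $\Theta$ have inner product at most $\rho^2/128$. Choose
$$\rho=\min\Big\{\frac c{4\sqrt k},\ \frac1{64}\sqrt{\frac{k\log b}T}\Big\}\le\frac12 .$$
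The dominant portfolio found above has $\|h\|_1=\rho+2\rho\sqrt k\le c$, so it belongs to $\Lambda$. An unsuccessful selection is thus either falsely dominant or loses at least $\varphi_0\rho/2$.

*Success is unlikely.* If a given $w$ satisfies (11) for $n$ elements of $\Theta$, summing them gives $n/8\le\sqrt{n+n^2/128}$. Hence $n\le128$. The Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_0$ is $-\frac12\log(1-\rho^2)\le\rho^2$.

Draw $\theta$ uniformly from $\Theta$, and let $\pi$ be the probability of (11). If the sample came from $\mathbb P_0$, independently of $\theta$, that probability would be at most $128/\#\Theta$. The data processing inequality, as in Fano's lemma, gives
$$\pi\log\frac{\#\Theta}{128}\le T\rho^2+\log2\le\frac1{16}\log\#\Theta+\log2 .$$
For $b_0$ large enough, $\pi\le1/4$. Under some $\theta$, success therefore has probability at most $1/4$.

*Choice of $k$.* For $d_0$ large enough, each of the following choices has $b\ge b_0$.

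- If $d\le c\sqrt T$, take $k=\lfloor(d-2)/b_0\rfloor$. Then $\rho\gtrsim\sqrt{d/T}$.
- If $d\ge c^2T$, take $k=\lceil c\sqrt{T/\log d}\rceil\le\sqrt d+1$. Then $b\ge d^{1/3}$ and $\rho\gtrsim\min\{c,(c^2\log d/T)^{1/4}\}$.
- Otherwise take $k=\lceil c\sqrt T/(4b_0)\rceil$. Then $\rho\gtrsim\min\{c,(c^2/T)^{1/4}\}$. ∎

For a fixed small $\delta$ and bounded $L$, the upper and lower bounds match in the two stated regimes. They also show what an $\ell_1$ constraint contributes: in high dimension, tightening it lowers the cost of removing FD, in proportion to $\sqrt c$ while the middle term of $\mathcal R_0$ is the smallest.

Exactness changes the rate. Take the whole simplex ($c=2$) and $d\ge4T$, under the conditions of Corollary 1(b). By Lemma 2 with $r=1$, relaxing the sample restrictions gives both violations and loss of order $(\log d/T)^{1/2}$, as long as $\log d\le T$. If no violation is tolerated, the best possible loss is of order $(\log d/T)^{1/4}$.

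### 3.4 Discussion

*The floor cannot be removed.* Let $\mathbb P$ be a nondegenerate Gaussian law, and put $Y=X-R\mathbf 1$, so that $\lambda'X=R+\lambda'Y$. Conditioning on $R^2+\|Y\|_2^2\le n^2$ gives a log-concave law. Under it, the lowest benchmark return is $-n$, while every other portfolio falls below $-n$ with positive probability. So only the benchmark is dominant when $\mathcal Z=\mathbb R$. These laws converge to $\mathbb P$ in total variation. A rule whose unrestricted FD probability is at most $\delta$ under all log-concave laws must therefore return the benchmark with probability at least $1-\delta$ under every such $\mathbb P$, for every $T$.

*Assumption 1 cannot simply be omitted.* Let $R=\pm1$ with equal probabilities, and let a second asset return $R+Y$. Take $Y=\frac12$ when $R=1$. When $R=-1$, let $Y=\pm\frac12$ with conditional mean $-\zeta$. Consider long-only portfolios and $\mathcal Z=[0,\infty]$. For $\zeta=0$, the second asset is dominant and gains $1/4$. For $\zeta>0$, a weight $a>0$ on it gives $D_0=-a\zeta/2<0$. As $\zeta\to0$ the laws become indistinguishable, so uniform control of FD forces a loss that does not vanish with $T$.

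The constants have not been optimized, and the choice of $\varepsilon$ requires bounds on $\alpha$, $B$ and $\omega_q$. Whether the factor $L$ is necessary for unbounded threshold ranges is left open. Independence enters the upper bounds only through Lemma 2, so Proposition 2 carries over to any dependent sampling scheme for which the same deviation inequality is available.
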